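# Learning Sparse Tensor-variate Gaussian Graphical Models from a Vanishing Fraction of One Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse tensor-variate Gaussian graphical model when each entry is observed independently with probability $\pi$. There may be only one tensor, and $\pi$ may tend to zero. The target is the precision matrix of one mode, assumed to have bounded spectrum. We introduce an effective sample size which, for arbitrary known factors in the other modes, determines the minimax risk up to a logarithm. Our main theorem shows that a constrained maximum likelihood estimator attains this benchmark, up to a logarithm, without knowing those factors, provided their total sparsity is of the same order as the target's. Their condition numbers enter only through the logarithm.

Correlation in the other modes can help polynomially. For a $p\times\cdots\times p$ tensor of fixed order $K$, with $O(p)$ nonzero precision entries per mode and polynomially bounded condition numbers, the number of entries needed ranges from $p$ to $p^{(K+1)/2}$, up to logarithms. This gain is not always computable. If noisy $K$-XOR is hard and $K\ge3$, no polynomial-time estimator attains the benchmark uniformly when between $p^{1+\delta}$ and $p^{K/2-\delta}$ entries are observed.

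## 1 INTRODUCTION

Tensor data arise in brain imaging, spatio-temporal monitoring and recommendation. The sparse tensor-variate Gaussian graphical model (STGGM) describes their dependence with one small graph per mode (He et al., 2014). A tensor $\mathcal T\in\mathbb R^{m_1\times\cdots\times m_K}$ follows this model if

$$\mathrm{vec}(\mathcal T)\sim\mathcal N(0,\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*)\tag{1.1}$$

and each precision matrix $\Omega_l^*=(\Sigma_l^*)^{-1}$ is sparse.

Sun et al. (2015) and Xu et al. (2017) put forward three principles for this model. One tensor can be enough. Each factor can be estimated as accurately as if the others were known. Finally, an efficient alternating algorithm achieves this accuracy. Their analyses require every entry of the tensor and bounded spectra in every mode.

A cubic tensor has $p^K$ entries, while the model may have only $O(Kp)$ parameters. This suggests that far less than one tensor should suffice. We ask how much is needed, and which of the three principles survive at that limit.

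Missing entries change the role of the other modes. With complete data, known factors can be whitened away, so their values are irrelevant. With incomplete data, two slices may be observed at disjoint positions and still be comparable, because those positions are correlated. The other factors then carry the information. The benchmark depends on them, and an estimator must learn them from the same few entries.

Let the target mode have dimension $p$, sparsity $s$ and bounded spectrum. Let $N$ be the number of its fibers. We prove the following.

1. **The benchmark.** For any known factors in the other modes, the minimax squared Frobenius risk is $\min\{p,s/N_\pi\}$ up to a logarithm. Here $N_\pi$ is the squared Frobenius norm of an expected projection. It lies between $\pi^2N$, its value for independent fibers, and $\pi N$. A hard-thresholded gradient method attains this rate.
2. **Adaptation.** When the other factors are unknown, a constrained maximum likelihood estimator has risk at most of order $SL/N_\pi$. Here $S$ is the total sparsity of all factors, and $L$ is logarithmic in the data size and the condition numbers. This matches the benchmark up to $L$ when $S=O(s)$. It holds for every $\pi\in(0,1]$, with a constant independent of $K$.
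3. **A computational barrier.** For cubic tensors of fixed order $K\ge3$, there are hub-structured models that can be learned from $p^{1+\delta}$ entries. Under the noisy $K$-XOR assumption, such models defeat every polynomial-time estimator at any sampling level up to $p^{K/2-\delta}$ entries.

Thus the first two principles extend to a vanishing fraction of one tensor. Under the hardness assumption, the third does not.

Section 2 reviews earlier work, and Section 3 defines the estimator and the algorithm. Section 4 states the theory, Section 5 works out examples, and Section 6 concludes. Proofs are in the appendices.

**Notation** We write $[N]=\{1,\dots,N\}$ and $m=\prod_lm_l$. The spectral norm, Frobenius norm and number of nonzero entries are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{0,0}$. The principal submatrix of $B$ indexed by $A$ is $B[A]$. A set has *rate* $\alpha$ if it contains each index independently with probability $\alpha$, and $\mathbb E_\alpha$ averages over such a set. Unless stated otherwise, constants $c,C>0$ depend only on the spectral bound $\nu$ of the target.

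## 2 RELATED WORK

For complete matrix and tensor data, sparse estimators under eigenvalue conditions were studied by Zhou (2014), He et al. (2014), Sun et al. (2015) and Lyu et al. (2020). Our estimator and algorithm are modeled on the sparsity constrained likelihood and truncated gradient method of Xu et al. (2017). Franks et al. (2026) and He and Cheng (2026) obtain guarantees for dense factors with no condition number assumptions. Their results also require complete tensors.

For independent vectors with missing entries, estimators based on jointly observed coordinates are well understood (Loh and Wainwright, 2012; Lounici, 2014; Cai and Zhang, 2016). At a uniform observation rate, they use about $\pi^2N$ products per covariance entry. Allen and Tibshirani (2010) use separable covariances for imputation. The closest theory we know is Zhou (2024), who analyzes reweighted Gram matrices of one incomplete matrix. Those estimators also use jointly observed positions, so they do not gain from correlation in the other mode.

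Such a gain is familiar for asynchronously sampled diffusions (Hayashi and Yoshida, 2005). The overlap between two sampling patterns used below appears, for Brownian motion, in Ogihara and Yoshida (2014). There the temporal structure is specified in advance. Expected projections also arise in randomized sketching (Dereziński et al., 2020).

Several proof tools are borrowed. We use the bracketing approach to maximum likelihood (Wong and Shen, 1995) and the standard analysis of hard thresholding (Jain et al., 2014). Lemma B.1 is an elementary inequality in the spirit of Talagrand's (1995) comparisons between two sampling rates. The hardness reduction uses a form of the rejection kernels of Brennan et al. (2018), and its threshold is the one known from noisy tensor completion (Barak and Moitra, 2016). The main new step is Proposition B.3, which shows that no choice of the other factors can conceal an error in the target.

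## 3 THE PROPOSED ESTIMATOR AND ALGORITHM

### 3.1 Tensor Algebra and Sampling

Let $\mathcal T_1,\dots,\mathcal T_n$ be independent draws from (1.1), with $n\ge1$, $K\ge2$ and all $m_l\ge2$. Fix a target mode $k$. Write $p=m_k$, $N=nm/p$, $\Sigma^*=\Sigma_k^*$ and $\Omega^*=\Omega_k^*$. Placing all mode-$k$ fibers side by side gives a $p\times N$ Gaussian matrix $X$ with

$$\mathrm{Cov}(X_{iu},X_{jv})=\Sigma^*_{ij}\Psi^*_{uv},\qquad\Psi^*=I_n\otimes\bigotimes_{l\ne k}\Sigma_l^*.$$

We call the rows of $X$ *slices*. We observe $O$ and $X_O$, where $O\subseteq[p]\times[N]$ has rate $\pi$ and is independent of $X$. Let $O_i\subseteq[N]$ be the observed positions in slice $i$.

For $\Psi\succ0$ and $A\subseteq[N]$, define

$$\psi_u=\Psi^{1/2}e_u,\qquad V_A=\mathrm{span}\{\psi_u:u\in A\},$$

and let $P_A$ be the orthogonal projection onto $V_A$. If a slice equals $\Psi^{1/2}z$, observing it on $A$ is equivalent to observing $P_Az$.

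### 3.2 Estimator

Fix $\kappa\ge\nu\ge2$ and sparsity levels $s_l\ge m_l$, and put $s=s_k$. Let $\Theta$ be the set of tuples $(\Omega_1,\dots,\Omega_K)$ of symmetric matrices such that

- $\|\Omega_l\|_{0,0}\le s_l$ for every $l$;
- the eigenvalues of $\Omega_k$ lie in $[1/\nu,\nu]$, and $\mathrm{tr}(\Omega_k^{-1})=p$;
- the eigenvalues of $\Omega_l$ lie in $[1/\kappa,\kappa]$ for $l\ne k$.

The trace condition fixes the scale of the target, which is otherwise unidentifiable. For $\theta\in\Theta$, let $\Gamma_\theta=\Sigma\otimes\Psi$ be the corresponding covariance of $X$. Our estimator $\widehat\Omega$ is the $k$-th component of

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\Big\{X_O^\top\Gamma_\theta[O]^{-1}X_O+\log\det\Gamma_\theta[O]\Big\}.\tag{3.1}$$

A minimizer exists because $\Theta$ is compact.

The eigenvalue constraints cannot simply be omitted. Take $K=2$, $n=\pi=1$ and $m_1<m_2$. Let $B\succeq0$ be tridiagonal with kernel spanned by the first row of the data matrix. Along $\Omega_1=I+te_1e_1^\top$ and $\Omega_2=B+I/t$, the objective equals $O(1)-(m_2-m_1)\log t$, which tends to $-\infty$.

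### 3.3 Algorithm

Problem (3.1) is nonconvex. Algorithm 1 is a polynomial-time alternative that uses a working matrix $\Psi$ in place of $\Psi^*$.

Let $g(\lambda)=-1/\lambda$ on $[1/\nu,\nu]$, extended affinely with a continuous derivative. We apply $g$ to the eigenvalues of a symmetric matrix. We identify a symmetric matrix with the vector of its diagonal entries and $\sqrt2$ times its upper off-diagonal entries. The map $\mathrm{trunc}$ keeps the $s'=\lceil(1+4\nu^8)s\rceil$ coordinates of largest magnitude.

**Algorithm 1** Truncated Gradient Descent with Projected Slices

1. **Input:** $O$, $X_O$, a working matrix $\Psi\succ0$, and a number of iterations $T$.
2. Compute $w_i=\Psi^{1/2}_{\cdot,O_i}\Psi[O_i]^{-1}X_{i,O_i}$ and $t_{ij}=\mathrm{tr}(P_{O_i}P_{O_j})$.
3. Set $\widetilde\Sigma_{ij}=\langle w_i,w_j\rangle/t_{ij}$, with $0/0=0$. Rescale $\widetilde\Sigma$ to have trace $p$ if its trace is nonzero.
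4. Starting from $\Omega^{(0)}=I$, perform $T$ updates
$$\Omega^{(t+1)}=\mathrm{trunc}\big(\Omega^{(t)}-\nu^{-2}[\widetilde\Sigma+g(\Omega^{(t)})]\big).$$
5. **Output:** $\widetilde\Omega$, obtained by clipping the eigenvalues of $\Omega^{(T)}$ to $[1/\nu,\nu]$.

## 4 MAIN THEORY

**Assumption 4.1.** The tuple $(\Omega_1^*,\dots,\Omega_K^*)$ belongs to $\Theta$.

Put $S=\sum_ls_l$ and $L=\log(nm\kappa)$. Define the *effective sample size*

$$N_\pi=N_\pi(\Psi^*)=\big\|\mathbb E_\pi P_A\big\|_F^2=\mathbb E\,\mathrm{tr}(P_AP_B).\tag{4.1}$$

Here the projections are formed from $\Psi^*$, and $A,B\subseteq[N]$ are independent sets of rate $\pi$. Thus $N_\pi$ is the expected sum of squared canonical correlations between two sampling patterns. For diagonal $\Psi^*$, it is the expected size of $A\cap B$.

**Proposition 4.2.** Let $\Psi^*\succ0$ have correlation matrix $R$. Then:

(a) $\pi^2N\le N_\pi\le\pi N$.

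(b) $N_\pi$ is nondecreasing in $\pi$, and $N_\pi\le12^3N_{\pi/4}$.

(c) $\displaystyle\frac{\pi^2\|R\|_F^2}{(1+\pi\|R\|_2)^2}\le N_\pi\le4\pi^2\|R\|_F^2$.

Our main result bounds the error of (3.1) in terms of the true, unknown value of $N_\pi$.

**Theorem 4.3.** Suppose Assumption 4.1 holds. For every $\pi\in(0,1]$ and $x\ge0$, with probability at least $1-2e^{-x}$,

$$\|\widehat\Omega-\Omega^*\|_F^2\le C\,\frac{SL+x}{N_\pi(\Psi^*)}.$$

Consequently, $\mathbb E\|\widehat\Omega-\Omega^*\|_F^2\le C\min\{p,SL/N_\pi\}$. The constant $C$ depends only on $\nu$.

The lower bound holds for each individual $\Psi^*$, even when it is revealed.

**Theorem 4.4.** Let $p\ge60$ and $3p\le s\le p^2$. Fix any $\Psi^*\succ0$ and $\pi\in(0,1]$. Every estimator $\bar\Omega$, including one that uses $\Psi^*$, satisfies

$$\sup_{\Omega^*}\mathbb E\|\bar\Omega-\Omega^*\|_F^2\ge c\min\{p,\ s/N_\pi(\Psi^*)\}.$$

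The supremum is over the target matrices allowed in $\Theta$.

**Remark 4.5.** When $S=O(s)$, the two theorems match up to the factor $L$, separately for every choice of the other factors. This includes cubic tensors of fixed order with equal sparsities. If $\kappa$ is polynomial in $nm$, then $L=O(\log(nm))$.

Some restriction on $S/s$ is necessary. Take $K=2$, $n=1$, $N=q$, $\pi=q^{-2/3}$ and $p=o(q^{1/6})$. Let $\Psi^*_{uv}=\sigma_u\sigma_v\exp(-|u-v|/q^{2/3})$ with uniform random signs $\sigma_u$. Its inverse is tridiagonal, and Proposition 4.2(c) gives $N_\pi\asymp q^{1/3}$. With probability $1-o(1)$, no column contains two observed entries. On that event, flipping the sign of a slice does not change the law of the data. For a target made of $2\times2$ blocks with correlations $\pm1/2$, every estimator therefore has worst-case risk of order $p$. The known-factor risk is $o(p)$.

There are two situations in which the benchmark is attainable in polynomial time.

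**Theorem 4.6.** Suppose Assumption 4.1 holds, and run Algorithm 1 with $T=\lceil C\log(nm)\rceil$ for a sufficiently large $C$. Then

$$\mathbb E\|\widetilde\Omega-\Omega^*\|_F^2\le C'\min\{p,\ s\log(nm)/N_\pi\}$$

in each of the following cases:

(a) $\Psi=\Psi^*$. Here $C'$ depends only on $\nu$.

(b) $\Psi=I$. Here $C'$ also depends on $K$ and $\kappa$.

Part (b) settles the case of fixed order and bounded spectra in all modes. Beyond that case, we give evidence that efficient adaptation is impossible.

In the *noisy $K$-XOR problem*, one sees a set $O'\subseteq[p]^K$ of rate $\pi'$ and labels $y_a\in\{\pm1\}$ for $a\in O'$. Under the null law, the labels are independent and uniform. Under the planted law, $x_1,\dots,x_K\in\{\pm1\}^p$ are drawn uniformly. Each label then independently equals $b_a=\prod_lx_l(a_l)$ with probability $3/4$.

**Assumption 4.7.** For every $\delta>0$, if $\pi'p^K\le p^{K/2-\delta}$, every randomized polynomial-time test distinguishes these two laws with advantage $o(1)$.

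This is a standard, unproved hardness assumption; see Feldman et al. (2015) and Barak and Moitra (2016) for evidence. As usual in Gaussian reductions, computation includes real arithmetic and Gaussian sampling.

**Theorem 4.8.** Fix $K\ge3$ and $\delta>0$. Let $n=1$, $m_1=\dots=m_K=p$, and

$$p^{1+\delta}\le\pi p^K\le p^{K/2-\delta}.$$

For all large $p$, there is a family of models satisfying Assumption 4.1, with $k=1$, $\nu=2$, $\kappa=p$ and $s_l=3p$, that has the following properties.

(a) Throughout the family, $N_\pi\ge\pi p^{K-1}/(\log p)^{O(K)}$. Hence $\widehat\Omega$ has risk at most $p^{1-\delta}(\log p)^{O(K)}$. So does Algorithm 1 when given $\Psi^*$.

(b) Under Assumption 4.7, every randomized polynomial-time estimator has worst-case risk at least $p/(300\log^8p)$ over the family, for all large $p$.

**Remark 4.9.** In this family, $N_\pi$ is within logarithms of its largest possible value $\pi N$. All graphs are known, and only the signs of their edges are hidden. The identity matrix has risk of order $p/\log^8p$. Under the assumption, efficient estimators therefore improve on ignoring the data by at most a constant factor.

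## 5 EXAMPLES

Take one cubic tensor with $p\ge60$ and $s_l=3p$. Let $J=\pi p^K$ be the expected number of observed entries. We ask when risk $\varepsilon p$ is achievable, for a small fixed $\varepsilon$. By Theorems 4.3 and 4.4, $N_\pi\ge CKL/\varepsilon$ is sufficient and $N_\pi\ge c/\varepsilon$ is necessary.

### 5.1 Weakly Correlated Modes

If $K$ and $\kappa$ are fixed, Proposition 4.2 gives $N_\pi\asymp J^2/p^{K+1}$. The threshold is $J\approx p^{(K+1)/2}$, up to logarithms, and Algorithm 1 attains it. By Proposition 4.2(a), this many entries also suffice for $\widehat\Omega$ whenever $K$ is fixed and $\kappa$ is polynomial in $p$.

### 5.2 Autoregressive Modes

Fix $K$. Let each other factor have entries $\exp(-|u-v|/\ell)$, where $1\le\ell\le p$. Its inverse is tridiagonal. Its squared Frobenius norm is of order $p\ell$, and its spectral norm and that of its inverse are $O(\ell)$.

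With $b=(p/\ell)^{K-1}$, Proposition 4.2(c) gives $N_\pi\asymp(J/p)^2/b$ as long as $J/p\le b$. Provided $b$ exceeds a large multiple of $L/\varepsilon$, the threshold is

$$J\approx p\,(p/\ell)^{(K-1)/2},$$

up to logarithms. Every exponent between $1$ and $(K+1)/2$ occurs. For polylogarithmic $b$, about $p$ entries suffice. The estimator need not know $\ell$, the order of the indices, or the autoregressive form.

### 5.3 Tensors of High Order

Fix $p$, and let every other factor be a fixed correlation matrix $R_0\ne I$ whose inverse has at most $3p$ nonzero entries. Let $K\to\infty$. Since $\|R_0\|_F>\|R_0\|_2$, Proposition 4.2(c) is sharp at the threshold, and

$$J\approx p\,\big(p/\|R_0\|_F\big)^{K-1}$$

up to a factor $O(K)$. Because $\|R_0\|_F^2>p$, this is exponentially smaller than $p^{(K+1)/2}$, although every factor is well conditioned.

## 6 CONCLUSIONS

For a well-conditioned target mode, the information in a randomly sampled tensor is measured by one quantity, $N_\pi$. When the factors have comparable total sparsity, constrained maximum likelihood extracts this information, up to a logarithm, without knowing the other modes. Under noisy XOR hardness, efficient algorithms cannot always do so.

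Our results concern Frobenius loss and entries missing completely at random. They leave open adaptive exact graph recovery, the optimal rate when $S\gg s$, and the computational picture above $p^{K/2}$ entries.

## A PROOF OF PROPOSITION 4.2

Write $\bar P_\alpha=\mathbb E_\alpha P_A$.

**(a)** We have $0\preceq\bar P_\pi\preceq I$ and $\mathrm{tr}\,\bar P_\pi=\pi N$. These give the upper bound directly and the lower bound by Cauchy–Schwarz.

**(b)** Coupling the sets shows that $\bar P_\alpha$ increases with $\alpha$ in the semidefinite order. Hence its Frobenius norm increases too.

For any $A$ and $B$, expanding the square gives

$$\|P_{A\cup B}-P_A-P_B\|_F^2=2\,\mathrm{tr}(P_AP_B)+|A\cup B|-|A|-|B|\le2\,\mathrm{tr}(P_AP_B).$$

If $A$ and $B$ are independent with rate $\alpha$, their union has rate $\alpha'=1-(1-\alpha)^2$. Jensen's inequality gives $\|\bar P_{\alpha'}-2\bar P_\alpha\|_F^2\le2N_\alpha$. Therefore

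$$N_{\alpha'}\le(2+\sqrt2)^2N_\alpha\le12N_\alpha.$$

For $\pi\le1/2$, apply this three times starting from $\pi/4$. The final rate is $1-(1-\pi/4)^8\ge1-e^{-2\pi}\ge\pi$. For $\pi>1/2$, part (a) gives $N_\pi\le32N_{\pi/4}$.

**(c)** Multiplying the vectors $\psi_u$ by nonzero scalars, or applying a common orthogonal map, does not change $N_\pi$. We may therefore assume $\Psi^*=R$.

Let $Q_A=\sum_{u\in A}\psi_u\psi_u^\top$. Its range is $V_A$, and its nonzero eigenvalues are those of $R[A]$. Thus

$$\mathbb E_\pi Q_A=\pi R,\qquad\mathbb E_\pi\|Q_A-P_A\|_F^2=\mathbb E_\pi\|R[A]-I\|_F^2\le\pi^2\|R\|_F^2.$$

It follows that $\|\bar P_\pi\|_F\le2\pi\|R\|_F$.

For the lower bound, note that

$$\mathbb E_\pi Q_A^2=\pi^2R^2+\pi(1-\pi)R\preceq\pi(1+\pi\|R\|_2)R.$$

Since $Q_A=Q_AP_A$, Cauchy–Schwarz gives

$$\begin{aligned}\pi^2\|R\|_F^4=\big(\mathbb E_\pi\mathrm{tr}(Q_AR)\big)^2&\le\mathrm{tr}(\bar P_\pi R)\,\mathrm{tr}(R\,\mathbb E_\pi Q_A^2)\\&\le\|\bar P_\pi\|_F\,\|R\|_F^3\,\pi(1+\pi\|R\|_2).\end{aligned}$$

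Rearranging completes the proof. ∎

## B PROOF OF THEOREM 4.3

We first show that unlucky sampling patterns cost only a factor of two in the sampling rate. We then compare two models on a typical pattern. A covering argument finishes the proof.

### B.1 Two Lemmas

**Lemma B.1.** Let $f$ be a function on the subsets of a finite set. Suppose that adding one element increases $f$ by an amount in $[0,1]$. Then

$$\mathbb E_\pi e^{-f}\le\exp(-\mathbb E_{\pi/2}f).$$

*Proof.* For $t\in[0,1]$, we have $1-\pi+\pi e^{-t}\le e^{-\pi t/2}$. This proves the claim for one coordinate, with all others fixed. Averaging $f$ over that coordinate at rate $\pi/2$ preserves the hypothesis on the remaining coordinates. Induction finishes the proof. ∎

Let $F$ and $G$ be positive definite quadratic forms on a space $V$. Let $\lambda_t$ be the eigenvalues of $G$ relative to $F$. Define

$$D(F,G;V)=\sum_t\phi(\lambda_t),\qquad\phi(\lambda)=\min\{1,\log^2\lambda\}.$$

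**Lemma B.2.**

(a) If $U\subset V$ has codimension one, then $0\le D(F,G;V)-D(F,G;U)\le2$.

(b) The Hellinger affinity $\int\sqrt{dP\,dQ}$ between centered Gaussians with covariances $F$ and $G$ is at most $\exp(-D(F,G;V)/20)$.

*Proof.* Write $\phi$ as the sum of a nondecreasing and a nonincreasing function, both with values in $[0,1]$. By Cauchy interlacing, each part contributes a difference in $[0,1]$. This proves (a).

The affinity equals $\prod_t\cosh(\tfrac12\log\lambda_t)^{-1/2}$. Part (b) follows from $\tfrac12\log\cosh(y/2)\ge\min\{1,y^2\}/20$. ∎

### B.2 The Other Factors Cannot Conceal an Error

**Proposition B.3.** Let $\Sigma$ and $\Sigma'$ have trace $p$ and eigenvalues in $[1/\nu,\nu]$. Let $\Psi$ and $\Psi'$ be arbitrary positive definite matrices. Put

$$D(O)=D\big((\Sigma\otimes\Psi)[O],\ (\Sigma'\otimes\Psi')[O];\ \mathbb R^O\big).$$

Then

$$N_\pi(\Psi)\,\|\Sigma'-\Sigma\|_F^2\le C\,\mathbb E_{\pi/2}D(O).$$

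*Proof.* Form $V_A$ and $P_A$ from $\Psi$. Put $M=\Psi^{-1/2}\Psi'\Psi^{-1/2}$ and $H=\mathbb E_{\pi/2}D(O)$. The map $x\mapsto\sum_{(i,u)\in O}x_{iu}\,e_i\otimes\psi_u$ identifies the two covariance forms with the restrictions of

$$\Sigma\otimes I\quad\text{and}\quad\Sigma'\otimes M\qquad\text{to}\qquad V(O)=\bigoplus_ie_i\otimes V_{O_i}.\tag{B.1}$$

**Step 1: remove extreme directions within each slice.** Let $\Lambda=e\nu^2$. Diagonalize the compression of $M$ to $V_A$. Let $V_A^+$, $V_A^-$ and $U_A$ be spanned by the eigenvectors with eigenvalues above $\Lambda$, below $1/\Lambda$, and in $[1/\Lambda,\Lambda]$, respectively. Let $\Pi_A$ project onto $U_A$, and put $r_A=|A|-\dim U_A$. We abbreviate the subscript $O_i$ to $i$.

On $\bigoplus_ie_i\otimes V_i^+$, the second form in (B.1) is at least $\Lambda/\nu^2=e$ times the first. On $\bigoplus_ie_i\otimes V_i^-$, it is at most $1/e$ times the first. By the Courant–Fischer theorem, at least $\sum_ir_i$ relative eigenvalues satisfy $\phi(\lambda)=1$. Hence

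$$\sum_ir_i\le D(O).\tag{B.2}$$

On $U=\bigoplus_ie_i\otimes U_i$, the relative eigenvalues lie in $[1/(\Lambda\nu^2),\Lambda\nu^2]$. On that interval, $(\lambda-1)^2\le C\phi(\lambda)$. The squared Frobenius distance between the two compressions to $U$ is at most $\nu^2\sum_t(\lambda_t-1)^2$. Lemma B.2(a) therefore gives

$$\sum_{i,j}\big\|\Pi_i(\Sigma'_{ij}M-\Sigma_{ij}I)\Pi_j\big\|_F^2\le C\,D(O).\tag{B.3}$$

**Step 2: use the diagonal blocks to control $M$.** Average (B.2) and the diagonal terms of (B.3) at rate $\pi/2$. For some index $i$,

$$\mathbb E_{\pi/2}\Big[r_A+\|\Pi_A(\Sigma'_{ii}M-\Sigma_{ii}I)\Pi_A\|_F^2\Big]\le CH/p.$$

Set $a=\Sigma_{ii}/\Sigma'_{ii}\in[\nu^{-2},\nu^2]$ and $h(A)=D(aI,M;V_A)$. For $\lambda\in[1/\Lambda,\Lambda]$, we have $\phi(\lambda/a)\le C(\lambda-a)^2$. Every other eigenvalue contributes at most one to $h(A)$. Thus

$$\mathbb E_{\pi/2}h(A)\le CH/p.\tag{B.4}$$

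By Lemma B.2(a), $h$ is nondecreasing in $A$.

**Step 3: pass from one pattern to two.** We claim that, for all $A$ and $B$,

$$\|\Pi_A(M-aI)\Pi_B\|_F^2\le C\,h(A\cup B).\tag{B.5}$$

Split the compression of $M-aI$ to $V_{A\cup B}$ spectrally as $E_1+E_2$. The part $E_1$ corresponds to eigenvalues $\lambda$ of the compressed $M$ with $|\log(\lambda/a)|\le1$. Then

$$\|E_1\|_2\le C,\qquad\|E_1\|_F^2\le Ch(A\cup B),\qquad\mathrm{rank}\,E_2\le h(A\cup B).$$

The matrix $E_2$ may have a very large norm. However, positivity of $M$ gives

$$\|\Pi_AM\Pi_B\|_2\le\|M^{1/2}\Pi_A\|_2\,\|M^{1/2}\Pi_B\|_2\le\Lambda.$$

Hence $\Pi_AE_2\Pi_B=\Pi_A(M-aI)\Pi_B-\Pi_AE_1\Pi_B$ has spectral norm at most $C$. Its rank is at most $h(A\cup B)$, so its squared Frobenius norm is at most $Ch(A\cup B)$. This proves (B.5).

**Step 4: isolate the target.** Let $\Delta=a\Sigma'-\Sigma$, so that $\|\Delta\|_2\le C$. We have the identity

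$$\Delta_{ij}\Pi_i\Pi_j=\Pi_i(\Sigma'_{ij}M-\Sigma_{ij}I)\Pi_j-\Sigma'_{ij}\,\Pi_i(M-aI)\Pi_j.$$

Since $P_i-\Pi_i$ is a projection of rank $r_i$,

$$\mathrm{tr}(P_iP_j)\le\|\Pi_i\Pi_j\|_F^2+r_i+r_j.$$

Moreover, $\sum_{i,j}\Delta_{ij}^2(r_i+r_j)\le2\|\Delta\|_2^2\sum_ir_i$. Combining these facts with (B.2), (B.3) and (B.5) gives, for every $O$,

$$\sum_{i,j}\Delta_{ij}^2\,\mathrm{tr}(P_iP_j)\le CD(O)+C\sum_{i,j}(\Sigma'_{ij})^2\,h(O_i\cup O_j).$$

Now average at rate $\pi/4$. Each $O_i\cup O_j$ has rate at most $\pi/2$. By monotonicity, (B.4) and $\|\Sigma'\|_F^2\le\nu^2p$, the right side has mean at most $CH$.

On the left, $\mathbb E\,\mathrm{tr}(P_iP_j)=N_{\pi/4}$ for $i\ne j$. For $i=j$, the mean is $\pi N/4\ge N_{\pi/4}$. Proposition 4.2(b) now gives $N_\pi\|\Delta\|_F^2\le CH$.

Finally, $p|a-1|=|\mathrm{tr}\,\Delta|\le\sqrt p\,\|\Delta\|_F$. Therefore

$$\|\Sigma'-\Sigma\|_F\le\|\Delta\|_F+|a-1|\,\nu\sqrt p\le(1+\nu)\|\Delta\|_F.\qquad∎$$

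### B.3 Completing the Proof

Put $\eta=1/(nm)$. Partition the admissible matrices of each mode by their support and by a grid of mesh $\eta/(K\kappa m)$ on their entries. Two matrices in one cell differ by at most $\eta/(K\kappa)$ in spectral norm. They are therefore within a factor $e^{\eta/K}$ in the semidefinite order.

Choose one admissible matrix from each nonempty cell. This gives a finite set $\mathcal G\subset\Theta$. All entries are bounded by $\kappa$, and $K\le\log_2m$, so $\log|\mathcal G|\le CSL$. Each $\theta\in\Theta$ has a representative $\theta'\in\mathcal G$ with

$$e^{-\eta}\Gamma_{\theta'}\preceq\Gamma_\theta\preceq e^\eta\Gamma_{\theta'},\qquad\|\Sigma-\Sigma'\|_F^2\le Cp\eta^2\le C/N_\pi.\tag{B.6}$$

Given $O$, let $f_\theta$ be the density of $\mathcal N(0,\Gamma_\theta[O])$. Let $f^+_{\theta'}$ be the density of $\mathcal N(0,e^\eta\Gamma_{\theta'}[O])$. Comparing determinants and quadratic forms in (B.6) gives

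$$f_\theta\le e^{\eta|O|}f^+_{\theta'}\le e\,f^+_{\theta'}.$$

In particular, the representative of $\widehat\theta$ satisfies $f^+_{\theta'}(X_O)\ge f_{\theta^*}(X_O)/e$, where $\theta^*$ is the true parameter.

Fix $\theta'\in\mathcal G$, and let $D(O)$ compare $(\Sigma^*,\Psi^*)$ with $(\Sigma',e^\eta\Psi')$. Apply Markov's inequality to the square root of the likelihood ratio. Then use Lemma B.2, Lemma B.1 and Proposition B.3, in that order:

$$\begin{aligned}\mathbb P\big(f^+_{\theta'}(X_O)\ge f_{\theta^*}(X_O)/e\big)&\le\sqrt e\;\mathbb E_\pi e^{-D(O)/20}\\&\le\sqrt e\,\exp\big(-\mathbb E_{\pi/2}D(O)/20\big)\\&\le\sqrt e\,\exp\big(-cN_\pi\|\Sigma'-\Sigma^*\|_F^2\big).\end{aligned}$$

By a union bound, with probability at least $1-2e^{-x}$, the representative of $\widehat\theta$ satisfies

$$cN_\pi\|\Sigma'-\Sigma^*\|_F^2\le\log|\mathcal G|+x.$$

The first claim follows from (B.6) and $\|\widehat\Omega-\Omega^*\|_F\le\nu^2\|\widehat\Omega^{-1}-\Sigma^*\|_F$. For the second, integrate the tail bound and use that the loss never exceeds $\nu^2p$. ∎

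## C PROOF OF THEOREM 4.4

Set

$$d=\min\{\lfloor s/(3p)\rfloor,\lceil N_\pi\rceil\},\qquad b=\lfloor p/(2d)\rfloor,\qquad h=bd^2,\qquad\rho=c_0\lceil N_\pi\rceil^{-1/2},$$

where $c_0$ is a small absolute constant. Then $h\ge pd/4\ge15$.

Consider block diagonal covariances with $b$ blocks of the form

$$\begin{pmatrix}I_d&\rho B\\\rho B^\top&I_d\end{pmatrix},\qquad B\in\{\pm1\}^{d\times d},$$

and the identity on the remaining coordinates. They have trace $p$, and their inverses have at most $p+4bd^2\le s$ nonzero entries.

A uniform sign matrix has expected spectral norm $O(\sqrt d)$. Hence, for an absolute $C_0\ge1$, at least half of the choices of $B$ satisfy $\|B\|_2\le C_0\sqrt d$. When $d=1$, both choices do. Restricting every block in this way leaves at least $2^{3h/4}$ covariances. For small $c_0$, their eigenvalues lie in $[1/2,3/2]$.

A Hamming ball of radius $h/16$ in $\{\pm1\}^h$ has at most $2^{0.35h}$ points. Greedy selection therefore gives at least $2^{0.4h}$ covariances whose signs differ pairwise in at least $h/16$ places. Their inverses are separated by at least $ch\rho^2$ in squared Frobenius norm.

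Compare one such $\Sigma$ with the target $I$, keeping $\Psi^*$ fixed. Given $O$, the relative eigenvalues lie in $[1/2,3/2]$. By (B.1), the Kullback–Leibler divergence is

$$\frac12\sum_t(\lambda_t-1-\log\lambda_t)\le\sum_t(\lambda_t-1)^2=\sum_{i\ne j}\Sigma_{ij}^2\,\mathrm{tr}(P_{O_i}P_{O_j}).$$

Its mean over $O$ is at most $2h\rho^2N_\pi\le2c_0^2h$. Fano's inequality shows that every test among the selected covariances has average error at least

$$1-\frac{2c_0^2h+\log2}{0.4h\log2}\ge\frac12.$$

The minimax risk is therefore at least $ch\rho^2\ge c'\min\{p,s/N_\pi\}$. ∎

## D PROOF OF THEOREM 4.6

Put $L_0=\log(nm)$. The final clipping keeps the loss below $\nu^2p$. Since $s\ge p$, we may assume that $N_\pi$ exceeds a large multiple of $L_0$. In case (b), constants may depend on $K$ and $\kappa$, except in the contraction factor and the number of iterations.

We first prove that, with probability at least $1-(nm)^{-2}$,

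$$\max_{i,j}|\widetilde\Sigma_{ij}-\Sigma^*_{ij}|\le\zeta:=C\sqrt{L_0/N_\pi}.\tag{D.1}$$

We use the Gaussian Hanson–Wright inequality. For standard normal $z$, with probability at least $1-2e^{-x}$,

$$|z^\top Bz-\mathrm{tr}B|\le C(\|B\|_F\sqrt x+\|B\|_2x).$$

**Case (a).** For $i\ne j$, adding one observed entry increases $t_{ij}$ by an amount in $[0,1]$. Lemma B.1 and Markov's inequality give

$$\mathbb P(t_{ij}\le N_{\pi/2}/2)\le e^{-N_{\pi/2}/2}.$$

Also $t_{ii}\ge t_{ij}$. By Proposition 4.2(b) and a union bound, every $t_{ij}$ is at least $cN_\pi$ with the required probability.

Let $z_i$ be the $i$-th row of $X(\Psi^*)^{-1/2}$. Then $w_i=P_{O_i}z_i$. Given $O$, the product $\langle w_i,w_j\rangle$ has mean $\Sigma^*_{ij}t_{ij}$. As a quadratic form in a standard normal vector, it has spectral norm at most $\nu$ and Frobenius norm at most $\nu\sqrt{t_{ij}}$. Hanson–Wright gives (D.1) before rescaling. The rescaling changes each entry by only $O(\zeta)$.

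**Case (b).** Proposition 4.2 gives $N_\pi\asymp\pi^2N$. Now $t_{ij}=|O_i\cap O_j|$, which is at least $\pi^2N/2$ for all $i,j$ by a Chernoff bound.

Given $O$, the unscaled estimate has mean $\Sigma^*_{ij}$ times the average of $\Psi^*_{uu}$ over $O_i\cap O_j$. Hanson–Wright bounds its deviation by $O(\sqrt{L_0/t_{ij}})$. Given its size, $O_i\cap O_j$ is a uniform subset of $[N]$. Hoeffding's inequality for sampling without replacement places the average within $O(\sqrt{L_0/t_{ij}})$ of $\mathrm{tr}\,\Psi^*/N$. This common factor is bounded above and below, and the rescaling removes it. This proves (D.1).

**The iterations.** The function $F(\lambda)=\lambda-\nu^{-2}g(\lambda)$ is $(1-\nu^{-4})$-Lipschitz. It has the same Lipschitz constant on symmetric matrices in Frobenius norm. Indeed, if $A$ and $B$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then

$$\|F(A)-F(B)\|_F^2=\sum_{i,j}(F(a_i)-F(b_j))^2\langle u_i,v_j\rangle^2.$$

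Also, $\Omega^*=F(\Omega^*)-\nu^{-2}\Sigma^*$.

Let $W$ be the restriction of $F(\Omega^{(t)})-\nu^{-2}\widetilde\Sigma$ to the union of the retained coordinates and the support of $\Omega^*$. On (D.1),

$$\|W-\Omega^*\|_F\le(1-\nu^{-4})\|\Omega^{(t)}-\Omega^*\|_F+C\zeta\sqrt s.$$

Truncation removes at most $s$ coordinates of $W$. If it removes any, it retains at least $s'-s$ coordinates outside the support of $\Omega^*$, each at least as large as every removed one. The removed part therefore has norm at most

$$\sqrt{s/(s'-s)}\,\|W-\Omega^*\|_F\le\tfrac12\nu^{-4}\|W-\Omega^*\|_F.$$

Consequently,

$$\|\Omega^{(t+1)}-\Omega^*\|_F\le(1-\tfrac12\nu^{-4})\|\Omega^{(t)}-\Omega^*\|_F+C\zeta\sqrt s.$$

The initial error is at most $\nu\sqrt p$. After $T$ steps, the squared error is at most $Cs\zeta^2$. Clipping the eigenvalues is a projection onto a convex set containing $\Omega^*$, so it cannot increase the error. The failure event contributes at most $\nu^2p/(nm)^2\le\nu^2/N_\pi$ to the risk. ∎

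## E PROOF OF THEOREM 4.8

Constants in this section may depend on $K$.

**The family.** Put

$$\gamma=\log^{-4}p,\qquad\ell=\lfloor(\gamma/\pi)^{1/(K-1)}\rfloor.$$

For large $p$, we have $2\le\ell\le p$. Let $\Sigma_1^\circ$ be the correlation matrix with $\lfloor p/2\rfloor$ disjoint pairs of correlation $\gamma$.

For $l\ge2$, let $\Sigma_l^\circ$ consist of $\lfloor p/\ell\rfloor$ independent stars of size $\ell$, with the remaining coordinates independent and of unit variance. Each hub is standard normal. Each leaf is $\gamma$ times its hub plus independent noise of variance $1-\gamma^2$.

The family consists of the models

$$\Sigma_l^*=\mathrm{diag}(x_l)\,\Sigma_l^\circ\,\mathrm{diag}(x_l),\qquad x_l\in\{\pm1\}^p.$$

Every precision graph is a forest, so each precision matrix has at most $3p$ nonzero entries. For $l\ge2$, the absolute row sums of $\Sigma_l^\circ$ and of its inverse are at most $\ell$. Thus Assumption 4.1 holds.

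**Part (a).** For $l\ge2$, every entry within a star is at least $\gamma^2$, so $\|\Sigma_l^\circ\|_F^2\ge p\ell\gamma^4/2$. Also $\pi\|\Psi^*\|_2\le\pi\ell^{K-1}\le\gamma$. Proposition 4.2(c) gives

$$N_\pi\ge c\,\pi^2(p\ell\gamma^4)^{K-1}\ge c'\,\pi p^{K-1}\gamma^{4K-3}.$$

The risk bounds follow from Theorems 4.3 and 4.6(a).

**From labels to Gaussian entries.** Suppose we have planted labels on a set $O\subseteq[p]^K$ of rate $\pi$. Let $\Gamma=\bigotimes_l\Sigma_l^\circ$. This matrix has unit diagonal, off-diagonal entries in $[0,\gamma]$, and row sums at most $2\ell^{K-1}\le2\gamma/\pi$.

For each $a\in[p]^K$, the sum $\sum_{a'\in O\setminus\{a\}}\Gamma_{aa'}/\gamma$ has independent terms in $[0,1]$ and mean at most $2$. By a Chernoff bound and a union bound, all these sums are at most $2K\log p$ with probability $1-o(1)$. Put $\beta=2K\gamma\log p$ and $v=1-\beta$. On this event, Gershgorin's theorem gives $\Gamma[O]-vI\succeq0$. If the event fails, we output zeros.

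Draw $G\sim\mathcal N(0,\Gamma[O]-vI)$. For each $a\in O$, define

$$\tau_a(w)=2\tanh(G_aw/v),\quad\text{clipped to }[-1,1].$$

Independently for each $a$, draw $w\sim\mathcal N(G_a,v)$. Output $w$ with probability $(1+y_a\tau_a(w))/2$, and output $-w$ otherwise.

Let $\varphi$ be the $\mathcal N(0,v)$ density. The function $\tau_a$ is odd, and $\mathbb E[y_a\mid x]=b_a/2$. Given $O$, $G$ and $x$, the outputs are therefore independent, with densities

$$\frac{\varphi(w-G_a)+\varphi(w+G_a)}2\Big(1+\frac{b_a\tau_a(w)}2\Big).$$

This equals $\varphi(w-b_aG_a)$ wherever there is no clipping. The total variation error for entry $a$ is at most the probability of clipping.

Each $G_a$ has variance $\beta$. Except with probability $O(p^{-2K})$, we have $|G_a|\le C\sqrt{\beta\log p}$ and $|w|\le C\sqrt{\log p}$. In that case $|G_aw|=O(\log^{-1/2}p)$, so no clipping occurs.

Summing over $a$, the output is within total variation $o(1)$ of $\mathrm{diag}(b)G+\mathcal N(0,vI)$. That vector has covariance $\mathrm{diag}(b)\,\Gamma[O]\,\mathrm{diag}(b)$. It has exactly the law of the observed entries in the model indexed by $x$. The transformation takes polynomial time and does not use $x$.

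**Part (b).** Suppose a polynomial-time estimator has risk below $p\gamma^2/300$ throughout the family, for infinitely many $p$. On each matched pair $(i,i')$,

$$\Omega^*_{ii'}=-x_1(i)x_1(i')\,\frac{\gamma}{1-\gamma^2}.$$

A wrong sign costs at least $\gamma^2$. By Markov's inequality, with probability at least $0.9$, the estimator recovers $x_1(i)x_1(i')$ on at least $90\%$ of the pairs.

Take a noisy XOR instance of rate $2\pi$, and assign each observed position at random to one of two parts. Each part has rate $\pi$. Draw $\xi\in\{\pm1\}^p$ uniformly, and multiply each label $y_a$ in the second part by $\xi(a_1)$. Apply the transformation and the estimator to both parts. Multiply the second guess for each pair $(i,i')$ by $\xi(i)\xi(i')$.

Under the planted law, the two lists of guesses agree on at least $80\%$ of the pairs with probability at least $0.8-o(1)$. Under the null law, the inputs to both runs are jointly independent of $\xi$. The number of agreements is then $\mathrm{Binomial}(\lfloor p/2\rfloor,1/2)$.

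Testing whether the fraction of agreements exceeds $2/3$ therefore has advantage at least $0.8-o(1)$ for infinitely many $p$. Since $2\pi p^K\le p^{K/2-\delta/2}$ for large $p$, this contradicts Assumption 4.7. ∎
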